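\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\Hm}{\mathcal H}
\newcommand{\B}{\mathbb B}
\newcommand{\dd}{\mathbf d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Minimal singular sets of control Lyapunov functions]{Minimal singular sets of Lipschitz control Lyapunov functions with Lie brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
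Control Lyapunov Functions and stabilizing feedbacks are often necessarily singular, and the known general constructions place the singularities on hypersurfaces. Consider a control-affine system in $\R^n$ with unconstrained inputs, whose controlled vector fields have rank at least $r\ge2$. We prove that every Control Lyapunov Function, and every Minimum Restraint Function for a Lagrangian convex in the control, can be approximated by a locally Lipschitz one that is smooth outside a locally finite polyhedron of dimension at most $n-r$. If the rank is exactly $r$, a feedback that is smooth outside the same polyhedron stabilizes the system in the Carath\'eodory sense, with no loss in the cost bound. For driftless systems of constant rank $r<n$ and a point target, the dimension $n-r$ cannot be lowered, either for locally Lipschitz Lyapunov functions or for feedbacks that tolerate small impulsive and integrable disturbances. These results measure the regularity gained by putting Lie brackets in the dissipative inequality. If a driftless system is globally asymptotically controllable to a point and its brackets of length $\le k$ have constant rank $r_k$, with $2\le r_k<n$, then the least Hausdorff dimension of the singular set of a locally Lipschitz degree-$k$ Control Lyapunov Function is exactly $n-r_k$.
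\end{abstract}

\maketitle

\subsection*{Keywords} Control Lyapunov functions, discontinuous feedback, singular sets, regulated cost, Lie brackets.

\subsection*{AMS Subject classification codes} 93D30, 93D15, 93B27, 49N35.

\section{Introduction}

Three classical properties express that a control system
\[
\dot y=f(y,a),\qquad y\in\R^n,\quad a\in A,
\]
can be brought to a target $\T$. The first is \emph{asymptotic controllability} by open-loop controls. The second is the existence of a \emph{Control Lyapunov Function} (CLF), that is, a proper and positive definite solution of $\min_{a}\langle DU,f(y,a)\rangle<0$. The third is the existence of a \emph{stabilizing feedback}. By \cite{Son,CLSS},
\[
\framebox{\bf as. controllability}\iff\framebox{\bf CLF}\iff\framebox{\bf stabilizing feedback},
\]
provided that the CLF may be nonsmooth and the feedback discontinuous. This proviso is needed already for the driftless system
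\begin{equation}\label{driftless}
\dot y=\sum_{i=1}^m a_if_i(y),\qquad a\in A=\{\pm e_1,\dots,\pm e_m\},
\end{equation}
with $m<n$ independent vector fields and $\T=\{0\}$. Such a system has no continuous stabilizing feedback and no $C^1$ CLF \cite{Bro,Art}; see also \cite{Ryan,CR,CLS}.

To recover regularity, Motta and Rampazzo \cite{MR18} enlarged the Hamiltonian by the iterated Lie brackets of length at most $k$. They gave examples in which the resulting \emph{degree-$k$ CLFs} can be smooth while ordinary ones cannot. Fusco, Motta and Rampazzo \cite{FMR1,FMR2} developed the corresponding feedback theory in the presence of an integral cost, where CLFs are replaced by the \emph{Minimum Restraint Functions} (MRFs) of \cite{MR13}. They also showed that, without a cost, the class of stabilizable systems is the same for every $k$ \cite[Sec.~4]{FMR1}. It is therefore natural to measure what the brackets gain in regularity. This leads to two questions.
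\begin{enumerate}
\item \emph{The size of the singularities.} How small can one make the set where a CLF is not smooth, or where a stabilizing feedback is discontinuous? Does a small set force a larger cost?
\item \emph{The role of the degree.} By how much does this set shrink when brackets of length up to $k$ are admitted?
\end{enumerate}

We answer both questions for locally Lipschitz functions, under constant rank assumptions. Our main result, Theorem~\ref{main}, concerns control-affine systems with unconstrained inputs and controlled fields of rank at least $r\ge2$. A drift is allowed, and no bracket-generating condition is imposed. The theorem replaces any MRF by a nearby, smaller, locally Lipschitz MRF that is smooth outside a polyhedron of codimension at least $r$. When the rank equals $r$, it also gives a stabilizing feedback, smooth outside the same polyhedron, with the original cost bound. Theorem~\ref{lower} is a quantitative form of Brockett's obstruction. For a driftless system of constant rank $r<n$ near a point target, a closed set outside which a robustly stabilizing feedback is continuous must have positive $(n-r)$-dimensional Hausdorff measure.

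Now suppose that \eqref{driftless} is globally asymptotically controllable to the origin and that its brackets of length $\le k$ have constant rank $r_k$, with $2\le r_k<n$. The two theorems give
\begin{equation}\label{formula}
\min\big\{\dim_{\Hm}\sing U:\ U\text{ is a locally Lipschitz degree-$k$ CLF}\big\}=n-r_k
\end{equation}
(Theorem~\ref{degree}). Thus each independent bracket removes exactly one dimension from the singular set. Another consequence is a nearly time-optimal feedback that is smooth outside a set of codimension $m$ (Corollary~\ref{time}).

To our knowledge, the earlier general constructions all stop at codimension one. This is the case for Rifford's semiconcave and stratified semiconcave CLFs \cite{R00,R05}, for the value functions used by Rifford and Tr\'elat \cite{RT}, and for the patchy feedbacks of Ancona and Bressan \cite{AB99,AB07}. Smaller sets are known for special systems. For instance, the sub-Riemannian distance from the origin for the nonholonomic integrator is smooth outside a line. In the opposite direction, the results quoted above show that the singular set is nonempty, and Baryshnikov \cite{Bar} bounds its topological complexity in terms of the topology of the state space.

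The upper bound is proved with a lower envelope of steep polyhedral cones whose slopes are in general position. As in Thurston's jiggling lemma \cite{Thu}, the quality of the general position is fixed before the mesh. The lower bound combines an extension over skeleta, familiar from selection theory \cite{Mic}, with a discrete-time version of Brockett's fixed point argument. The functions that we construct are not semiconcave in general. The lower bound applies to semiconcave CLFs, but we do not determine the minimum in \eqref{formula} within that smaller class.

Section~\ref{defs} contains the definitions. The main result is proved in Section~\ref{secmain} and the lower bound in Section~\ref{seclower}. Section~\ref{secdegree} applies both to Lie brackets.

\subsection{Notation and preliminaries}
Given a closed target $\T\subset\R^n$, we set $\Omega:=\R^n\setminus\T$ and $\dd:=\dist(\cdot,\T)$. We write $p\cdot v$ for the scalar product, $\B(x,\rho)$ for a closed ball, $\co$ for the convex hull, and $\Hm^j$ for Hausdorff measure. A \emph{polyhedron of dimension $\le j$} in $\Omega$ is the union of a family, locally finite in $\Omega$, of compact convex polytopes of dimension $\le j$ contained in $\Omega$.

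A continuous $U:\overline\Omega\to\R$ is \emph{positive definite} if it is positive on $\Omega$ and zero on $\partial\Omega$. It is \emph{proper} if its sublevel sets are compact. Its \emph{singular set} $\sing U$ is the complement in $\Omega$ of the largest open set on which $U$ is $C^1$. The proximal subdifferential $\partial_PU(x)$ consists of the vectors $p$ such that, for some $C$,
\[
U(x')\ge U(x)+p\cdot(x'-x)-C|x'-x|^2\qquad\text{for all $x'$ near $x$}.
\]
It is nonempty for a dense set of points $x$ \cite{CLSW}.

\section{Minimum Restraint Functions and robust feedback}\label{defs}

\subsection{Control-affine systems}
We work with the system and the cost
\begin{equation}\label{affine}
\dot y=F(y,a):=g_0(y)+\sum_{i=1}^Na_ig_i(y),\quad a\in\R^N,\qquad\qquad\int\lambda(y,a)\,dt,
\end{equation}
under the following hypotheses.
{\em
\begin{itemize}
\item[\bf(H1)] $\T$ is closed, with nonempty compact boundary.
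\item[\bf(H2)] The vector fields $g_0,\dots,g_N$ are locally Lipschitz on $\R^n$. The Lagrangian $\lambda:\Omega\times\R^N\to[0,+\infty[$ is continuous, and convex in $a$.
\end{itemize}}
\noindent We set
\[
\Delta(x):=\spn\{g_1(x),\dots,g_N(x)\},\qquad h(x,p,a):=p\cdot F(x,a)+\lambda(x,a).
\]

\begin{definition}[Minimum Restraint Function]\label{mrf}
A continuous, proper and positive definite $U:\overline\Omega\to\R$ is an \emph{MRF} for \eqref{affine} if for every compact $\C\subset\Omega$ there are $C,\gamma>0$ such that
\[
\min_{|a|\le C}h(x,p,a)\le-\gamma\qquad\forall x\in\C,\ \forall p\in\partial_PU(x).
\]
When $\lambda\equiv0$, we call $U$ a \emph{CLF}.
\end{definition}

\begin{remark}
Every system that is globally asymptotically controllable to the origin in the sense of \cite{CLSS} has a CLF \cite{Son,CLSS}. A converse theorem with a cost is proved in \cite{LM}.
\end{remark}

\subsection{Degree-$k$ Minimum Restraint Functions}\label{degk}
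Consider \eqref{driftless}, with $f_1,\dots,f_m$ locally of class $C^{k-1,1}$ and with a continuous Lagrangian $l\ge0$. Let $B_1,\dots,B_N$ be the iterated Lie brackets of length $\le k$, including the $f_i$ themselves. They are locally Lipschitz. We set
\[
\Delta^k(x):=\spn\{B_1(x),\dots,B_N(x)\}.
\]
In \cite{FMR1,FMR2} each direction $\pm B_i$ is approximated by a piecewise constant control. Let $l_i^\pm(x)$ be the maximum of $l(x,\cdot)$ over the values of that control. We use only that $l_i^\pm$ is continuous and nonnegative.

\begin{definition}[Degree-$k$ MRF, {\cite{FMR2}}]
Let $p_0:[0,+\infty[\to[0,1]$ and $\gamma:\,]0,+\infty[\to]0,+\infty[$ be continuous and nondecreasing. A continuous, proper and positive definite $U$ is a \emph{degree-$k$ MRF} with multiplier $p_0$ and rate $\gamma$ if
\begin{equation}\label{HJk}
\min_{i,\pm}\big\{\pm p\cdot B_i(x)+p_0(U(x))\,l_i^\pm(x)\big\}\le-\gamma(U(x))
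\end{equation}
for all $x\in\Omega$ and $p\in\partial_PU(x)$. When $p_0\equiv0$, it is a \emph{degree-$k$ CLF}.
\end{definition}

\subsection{Robust stabilization}
Let $\Sigma$ be relatively closed in $\Omega$. A \emph{feedback regular off $\Sigma$} is a continuous map $K:\Omega\setminus\Sigma\to\R^N$ that is bounded on $\C\setminus\Sigma$ for every compact $\C\subset\Omega$. We test it against impulsive and integrable disturbances, of the kind used for patchy feedbacks in \cite{AB02}.

\begin{definition}[Chains and robust stabilization]\label{robust}
A \emph{chain from $x$ to $x'$} is a finite sequence of $C^1$ arcs $y_j:[0,t_j]\to\Omega\setminus\Sigma$, $1\le j\le J$. Its \emph{duration} is $\sum_jt_j$, and its \emph{defect} is
\begin{multline*}
|x-y_1(0)|+\sum_{j<J}|y_j(t_j)-y_{j+1}(0)|+|y_J(t_J)-x'|\\
+\sum_j\int_0^{t_j}\big|\dot y_j-F(y_j,K(y_j))\big|\,dt.
\end{multline*}
The chain \emph{lies in} a set if $x$, $x'$ and all its arcs do.

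We say that $K$ \emph{robustly stabilizes} \eqref{affine} if there is a function $\Gamma$, with $\Gamma(R)\to0$ as $R\to0$, that has the following property. For all $0<\varrho<R$ there are $\eps,S>0$ such that every chain of defect $\le\eps$ that starts in $\{\dd\le R\}$ and lies in $\{\dd\ge\varrho\}$
\begin{itemize}
\item[(i)] lies in $\{\dd\le\Gamma(R)\}$ \hfill(\emph{overshoot boundedness});
\item[(ii)] has duration less than $S$ \hfill(\emph{uniform attractiveness}).
\end{itemize}
\end{definition}

The defect is subadditive under concatenation of chains.

\begin{lemma}\label{lyap}
Let $U$ be continuous, proper, positive definite, locally Lipschitz on $\Omega$ and $C^1$ on $\Omega\setminus\Sigma$. Let $K$ be regular off $\Sigma$. Suppose that $DU\cdot F(\cdot,K)\le-\nu$ on $\Omega\setminus\Sigma$, where $\nu$ is continuous and positive on $\Omega$. Then $K$ robustly stabilizes \eqref{affine}.
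\end{lemma}

\begin{proof}
Put $u_R:=\max\{U(x):x\in\overline\Omega,\ \dd(x)\le R\}$ and $\Gamma(R):=\max\{\dd(x):U(x)\le2u_R\}$. Both tend to zero with $R$. Let $L$ be a Lipschitz constant of $U$ on a neighbourhood of the compact set $\C:=\{\dd\ge\varrho,\ U\le2u_R\}$. Take $\eps<u_R/L$ so small that this neighbourhood contains the $\eps$-neighbourhood of $\C$.

Up to and including a first exit from $\C$, the quantity $U+\int\nu$ grows along a chain by at most $L$ times the defect. Hence a chain as in Definition~\ref{robust} never leaves $\C$, and its duration is at most $2u_R/\min_\C\nu$.
\end{proof}

\section{Main result}\label{secmain}

\begin{theorem}\label{main}
Assume {\bf(H1)}, {\bf(H2)}, and $\dim\Delta(x)\ge r\ge2$ for all $x\in\Omega$. Let $U$ be an MRF for \eqref{affine} and let $0<\eps<1$. Then there are a polyhedron $\Sigma\subset\Omega$ of dimension $\le n-r$, an MRF $\widetilde U$, a feedback $K$ regular off $\Sigma$, and a continuous $\nu:\Omega\to\,]0,+\infty[$ with the following properties.
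\begin{itemize}
\item[\rm(i)] $\widetilde U$ is locally Lipschitz on $\Omega$, of class $C^\infty$ on $\Omega\setminus\Sigma$, and $(1-\eps)U\le\widetilde U\le U$.
\item[\rm(ii)] On $\Omega\setminus\Sigma$, $K$ is of class $C^\infty$ and $h(x,D\widetilde U(x),K(x))\le-\nu(x)$. In particular, $K$ robustly stabilizes \eqref{affine}.
\item[\rm(iii)] If $\dim\Delta\equiv r$ on $\Omega$, then $K$ has a locally bounded Borel extension to $\Omega$ such that $\dot y=F(y,K(y))$ has a Carath\'eodory solution from every $x\in\Omega$, and every solution in $\Omega$ satisfies
\begin{equation}\label{decay}
\widetilde U(y(t))+\int_0^t\big[\lambda(y,K(y))+\nu(y)\big]\,ds\le\widetilde U(y(0)).
\end{equation}
Every maximal solution approaches $\T$, with uniform overshoot boundedness and attractiveness, at a cost not exceeding $U(y(0))$.
\end{itemize}
\end{theorem}

We need two lemmas. The first is the usual regularization by inf-convolutions and minima; compare \cite{CLSS,R00}.

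\begin{lemma}\label{reg}
Let $U$ be an MRF and let $\mu$ be continuous and positive on $\Omega$. There is a continuous $W:\Omega\to\R$, with $U-\mu\le W\le U$, that has the following property. For every compact $\C\subset\Omega$ there is $C\ge1$ such that each $z\in\C$ admits vectors $p(z)$, $a(z)$ of norm $\le C$ with
\begin{equation}\label{test}
\begin{gathered}
h(z,p(z),a(z))\le-1/C,\\
W(x)\le W(z)+p(z)\cdot(x-z)+C|x-z|^2\quad\text{if }|x-z|\le1/C.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Take a locally finite family of open balls $O_j$, whose closed concentric doubles $O_j'$ lie in $\Omega$, and functions $\beta_j\in C_c^\infty(O_j;[0,1])$ such that the sets $\{\beta_j=1\}$ cover $\Omega$. Let $C_j,\gamma_j$ be the constants of Definition~\ref{mrf} for $O_j'$. Choose $0<\eta_j\le\frac12\min_{O_j'}\mu$ such that $\eta_j|D\beta_j|\,|F(\cdot,a)|\le\gamma_j/3$ whenever $|a|\le C_j$. For $x\in O_j$ set
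\[
U_j(x):=\min_{x'\in O_j'}\big\{U(x')+|x-x'|^2/\tau_j\big\}\le U(x).
\]
As $\tau_j\to0$, we have $U_j\to U$ and $|x-x'|^2/\tau_j\to0$ at the minimizers $x'$, uniformly on $O_j$. For small $\tau_j$ the vector $p=2(x-x')/\tau_j$ belongs to $\partial_PU(x')$, and $|p|\,|x-x'|$ is small. By {\bf(H2)} we can fix $\tau_j$ so that $h(x,p,a)\le-2\gamma_j/3$ for some $|a|\le C_j$. We also require $U-U_j<\eta_i$ on $O_j$ whenever $O_i\cap O_j\neq\emptyset$.

Define $W(x):=\min\{U_j(x)-\eta_j\beta_j(x):x\in O_j\}$. If $\beta_i(x)=1$ and $x\in O_j$, then $W(x)\le U(x)-\eta_i<U_j(x)$. So the minimum is attained only where $\beta_j(x)>0$. It follows that $W$ is continuous, and clearly $U-\mu\le W\le U$. If $j$ attains the minimum at $z$ and $z'$ is a minimizer for $U_j(z)$, the smooth function $U(z')+|\cdot-z'|^2/\tau_j-\eta_j\beta_j$ lies above $W$ on $O_j$ and touches it at $z$. Its gradient $p(z)$ at $z$ gives \eqref{test}.
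\end{proof}

\begin{lemma}\label{avoid}
There is $c=c(n)>0$ with the following property. If $\phi_1,\dots,\phi_J$ are affine functions on a closed Euclidean ball of dimension between $1$ and $n$, then at some point of the ball $|\phi_j|\ge(c/J)\max|\phi_j|$ for all $j$.
\end{lemma}

\begin{proof}
Normalize the radius and each nonzero $\max|\phi_j|$ to $1$. Then either $|D\phi_j|\ge1/4$, or $|\phi_j|\ge1/2$ on the whole ball. In both cases, for $t\le1/2$, the set $\{|\phi_j|<t\}$ has relative volume at most $C(n)t$. For $t=c/J$ these sets cannot cover the ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $W$ be given by Lemma~\ref{reg} with $\mu:=\eps U/3$. We shall replace $W$ by a minimum of polyhedral cones, sorted into types. One control makes all cones of a given type decrease. Where different types meet, steepness provides a common descent direction, unless at least $r+1$ slopes are active.

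\medskip\noindent\emph{Step 1 (a covering).}
Let $\sigma$ be a continuous function on $\Omega$ with $0<\sigma\le\min\{1,\dd\}/100$, to be chosen last. A Whitney covering gives a locally finite family of balls $D=\B(x_D,2\rho_D)\subset\Omega$ such that $\rho_D\le\sigma(x_D)$, the balls $\B(x_D,\rho_D)$ cover $\Omega$, and each $D$ meets a number of the others bounded in terms of $n$ only.

We call a positive quantity attached to the balls \emph{tame} if, for $x_D$ in any given compact subset of $\Omega$, it is bounded above and away from zero by constants \emph{independent of $\sigma$}. The maximum and the minimum of a tame quantity over the balls that meet $D$ are again tame. By decreasing $\sigma$ we can make $\rho_D$, and the oscillation on $D$ of a given continuous function, smaller than any prescribed tame quantity.

For each $D$, select $r$ of the fields $g_1,\dots,g_N$, forming the columns of a matrix $G_D(x)$, so that the singular values of $G_D(x_D)$ are tame. Let $E_D$ be the range of $G_D(x_D)$, and $\pi_D$ the orthogonal projection onto $E_D$.

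Let $C_D$ be a tame constant for which \eqref{test} holds on $D$, and put $\gamma_D:=1/(8C_D)$. There is a tame $s_D$ such that, for small $\sigma$,
\begin{equation}\label{slack}
h(x_D,p(z),a)\le-4\gamma_D\qquad\text{if }z\in D,\ |a-a(z)|\le2s_D.
\end{equation}
Let $A_D$ be a maximal $s_D$-separated subset of $\{a(z):z\in D\}$. Its cardinality is tame. A \emph{type} is a pair $\alpha=(D,\bar a)$ with $\bar a\in A_D$, and we write $D_\alpha:=D$.

\medskip\noindent\emph{Step 2 (slopes in general position).}
For each type $\alpha=(D,\bar a)$ we shall choose a control $a_\alpha$ with $|a_\alpha-\bar a|\le s_D$. Put $X_\alpha:=F(x_D,a_\alpha)$. By \eqref{slack} and $\lambda\ge0$, the norm $|X_\alpha|$ is tame. We shall also choose vectors $\hat q_{\alpha,0},\dots,\hat q_{\alpha,n}$ as follows:
\begin{itemize}
\item $\hat q_{\alpha,0}$ lies in the ball $\B(-X_\alpha/|X_\alpha|,c_0)$;
\item for $i\ge1$, $\hat q_{\alpha,i}$ lies in the ball of the hyperplane $X_\alpha^\perp$ with radius $c_0$, centred at the $i$-th vertex of a regular simplex inscribed in the unit sphere of $X_\alpha^\perp$.
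\end{itemize}
Here $c_0=c_0(n)<1$ is so small that every such choice satisfies
\begin{equation}\label{half}
\{q:q\cdot X_\alpha\le0,\ |q|\le c_0\}\subset\co\{\hat q_{\alpha,0},\dots,\hat q_{\alpha,n}\}\subset\{q:q\cdot X_\alpha\le0\}.
\end{equation}

We enumerate the types and treat them one after another. The \emph{list} of a ball $D$ consists of the vector $0$, followed by all the $\hat q_{\alpha,i}$ with $D_\alpha\cap D\ne\emptyset$, in order of construction. Its members are distinguished by their indices. We claim that the choices can be made with the following property.

\smallskip
\noindent{\bf(G)} \emph{Let $\hat q_{\alpha,i}$ be in the list of $D$, and let $P$ be a nonempty set of earlier members of this list. Suppose that one of the following holds:}
\begin{itemize}
\item[(G1)] $\#P\le r-1$;
\item[(G2)] \emph{$\#P=r$, and $P$ contains a vector of a type $\beta\neq\alpha$ with $D_\beta\cap D_\alpha\neq\emptyset$.}
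\end{itemize}
\emph{Then the distance from $\pi_D\hat q_{\alpha,i}$ to the affine hull of $\pi_DP$ has a tame lower bound.}
\smallskip

The number of conditions imposed on each vector has a tame upper bound. Suppose that the types preceding $\alpha=(D',\bar a)$ have been treated. Let $\hat q'$ be any vector of an earlier type in the list of $D'$. By (G1) with $P=\{0\}$, the norm $|\pi_{D'}\hat q'|$ is tame. Hence the affine function
\[
u\mapsto\hat q'\cdot\big(F(x_{D'},\bar a)+G_{D'}(x_{D'})u\big),\qquad u\in\R^r,\ |u|\le s_{D'},
\]
has tame maximum modulus. We apply Lemma~\ref{avoid} to these functions, and add the resulting $u$ to the selected coordinates of $\bar a$. This gives $a_\alpha$ and a tame $\vartheta_\alpha\le1$ such that
\begin{equation}\label{foreign}
|\hat q'\cdot X_\alpha|\ge\vartheta_\alpha|X_\alpha|\qquad\text{for all these }\hat q'.
\end{equation}

Next we choose $\hat q_{\alpha,0},\dots,\hat q_{\alpha,n}$ in turn. To each pair $(D,P)$ in (G) we attach an affine function $\phi(q)=\xi\cdot q-\xi_0$ that vanishes on $P$, where $\xi\in E_D$ is a unit vector. The distance in (G) is at least $|\phi(\hat q_{\alpha,i})|$. By Lemma~\ref{avoid}, it is enough to bound from below the maximum of $|\phi|$ on the ball in which $\hat q_{\alpha,i}$ is to be chosen.

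In case (G1), the vectors of $E_D$ orthogonal to all differences of elements of $P$ form a space of dimension at least $2$. So we can take $\xi\perp X_\alpha$, and then $\max|\phi|\ge c_0$.

In case (G2) that space has dimension at least $1$. For $i=0$ we again have $\max|\phi|\ge c_0$. For $i\ge1$, write $\xi=\xi'+tX_\alpha/|X_\alpha|$ with $\xi'\perp X_\alpha$. Then $\max|\phi|\ge c(n)(|\xi'|+|\xi_0|)$. The set $P$ contains a vector $\hat q'$ satisfying \eqref{foreign}, with $|\hat q'|\le2$ and $\xi_0=\xi\cdot\hat q'$. Therefore
\[
|\xi_0|+2|\xi'|\ge|t|\,\vartheta_\alpha\ge(1-|\xi'|)\vartheta_\alpha,
\]
and so $|\xi'|+|\xi_0|\ge\vartheta_\alpha/3$.

The bounds do not deteriorate along the induction. Those in (G1) depend only on $n$ and on the number of conditions. The number $\vartheta_\alpha$ depends on the earlier choices only through (G1), and the bounds in (G2) only through $\vartheta_\alpha$. This proves (G).

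Now let $x\in D$. Take $r+1$ members of the list of $D$, possibly including $0$, that involve at least two types, and suppose that the balls of all the types involved contain $x$. The last member falls under (G2), and all the others except the first fall under (G1). Multiplying the distances, we obtain that
\begin{equation}\label{volume}
\text{their projections span a simplex of tame volume in }E_D.
\end{equation}

\medskip\noindent\emph{Step 3 (steep slopes).}
Let $\Lambda$ be a continuous positive function on $\Omega$. For a type $\alpha$ with ball $D$, put
\[
b_\alpha:=-\big(\lambda(x_D,a_\alpha)+2\gamma_D\big)\frac{X_\alpha}{|X_\alpha|^2},\qquad
q_{\alpha,i}:=b_\alpha+\Lambda(x_D)\,\hat q_{\alpha,i},
\]
and $Q_\alpha:=\co\{q_{\alpha,0},\dots,q_{\alpha,n}\}$. Note that $h(x_D,q,a_\alpha)=(q-b_\alpha)\cdot X_\alpha-2\gamma_D$. Fix a tame $\theta_D\le1$ such that $\theta_D|X_\alpha|\le2\gamma_D$ for all types with ball $D$. We take first $\Lambda$ large and then $\sigma$ small, so that the following hold.
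\begin{itemize}
\item[(a)] For every $z\in D$ there is a type $\alpha(z)$ with ball $D$ such that $\B(p(z),\theta_D)\subset Q_{\alpha(z)}$.
\item[(b)] $h(x,q,a_\alpha)\le-\gamma_{D_\alpha}$ for all $x\in D_\alpha$ and $q\in Q_\alpha$.
\end{itemize}
Moreover, let $x\in D$, and let $I$ be a set of indices $(\alpha,i)$ that involves at least two types, with $x\in D_\alpha$ for each of them.
\begin{itemize}
\item[(c)] If $\#I\le r$, there is a control $a$, with a tame upper bound, such that $h(x,q_{\alpha,i},a)\le-1$ for all $(\alpha,i)\in I$.
\item[(d)] If $\#I=r+1$ and $q^0,\dots,q^r$ are the corresponding slopes, the $r\times r$ matrix with rows $(q^j-q^0)^TG_D(x)$ is invertible.
\end{itemize}

For (a), choose $\bar a\in A_D$ within $s_D$ of $a(z)$, and let $\alpha=(D,\bar a)$. By \eqref{slack}, $(q-b_\alpha)\cdot X_\alpha\le0$ on $\B(p(z),\theta_D)$. So \eqref{half} gives (a) once $c_0\Lambda(x_D)\ge C_D+1+|b_\alpha|$.

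For (b), \eqref{half} gives the bound $-2\gamma_{D_\alpha}$ at the centre of $D_\alpha$. Once $\Lambda$ is fixed the slopes have a tame upper bound, so (b) holds for small $\sigma$.

For (c), enlarge $I$ to $r$ indices of the same types and apply \eqref{volume} to these vectors and $0$. This gives a control $a$, with a tame upper bound independent of $\Lambda$, such that $\hat q_{\alpha,i}\cdot F(x_D,a)=-2$ for all $(\alpha,i)\in I$. For small $\sigma$ these products are $\le-1$ at $x$. Then (c) holds for large $\Lambda$.

For (d), \eqref{volume} shows that the matrix with rows $(\hat q^j-\hat q^0)^TG_D(x_D)$ has an inverse of tame norm. Moreover,
\[
\frac{q_{\alpha,i}}{\Lambda(x_D)}-\hat q_{\alpha,i}=\frac{b_\alpha}{\Lambda(x_D)}+\Big(\frac{\Lambda(x_{D_\alpha})}{\Lambda(x_D)}-1\Big)\hat q_{\alpha,i}.
\]
The first term is small for large $\Lambda$. The second term and $G_D(x)-G_D(x_D)$ are then small for small $\sigma$.

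All the thresholds for $\Lambda$ are tame, so $\Lambda$ can indeed be chosen before $\sigma$. We now fix $\sigma$, requiring also that $C_D\rho_D\le\theta_D/4$ and $\rho_D\le\min_D\mu$.

\medskip\noindent\emph{Step 4 (the envelope and the polyhedron).}
For each $D$ and $z\in\B(x_D,\rho_D)$, define a \emph{cone of type $\alpha(z)$} by
\[
v(x):=W(z)-\tfrac12\theta_D\rho_D+\max_{0\le i\le n}q_{\alpha(z),i}\cdot(x-z),\qquad x\in\B(z,\rho_D)\subset D.
\]
By (a) and \eqref{test},
\[
v(x)\ge W(x)-\tfrac12\theta_D\rho_D+\tfrac34\theta_D|x-z|.
\]
Thus $v\ge W-\mu$, and $v>W$ outside $\B(z,2\rho_D/3)$. On the other hand, $v(z)<W(z)$. By compactness we can keep finitely many cones for each $D$, so that the sets $\{v<W\}$ still cover $\Omega$.

Let $V(x)$ be the minimum of the retained cones that are defined at $x$. Then $W-\mu\le V<W$, and no cone attains the minimum near the boundary of its domain. So $V$ is continuous and locally piecewise affine.

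Call $(\alpha,i)$ \emph{active} at $x$ if some cone of type $\alpha$ attains the minimum at $x$, and $i$ attains the maximum that defines this cone. Let $I(x)$ be the set of active indices. Then $I(x')\subset I(x)$ for $x'$ near $x$, and $DV$ is almost everywhere an active slope. If a cone of type $\alpha$ attains the minimum at $x$, it touches $V$ from above there. Hence
\begin{equation}\label{prox}
\partial_PV(x)\subset Q_\alpha .
\end{equation}

Define
\[
\Sigma:=\{x\in\Omega:\ \#I(x)\ge r+1\text{ and $I(x)$ involves at least two types}\}.
\]
The set on which a given affine piece of a given cone equals both that cone and $V$ is compact, and is locally described by finitely many affine inequalities. It is therefore a finite union of polytopes. Consequently $\Sigma$ is a locally finite union of compact convex polytopes $\Sigma_j$, on each of which $V$ coincides with $r+1$ affine functions whose slopes $q_j^0,\dots,q_j^r$ are as in (d). So $\Sigma_j$ lies in a translate of the space
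\[
L_j:=\{w:\ q_j^0\cdot w=\dots=q_j^r\cdot w\}.
\]
By (d), $\dim L_j=n-r$. If $\dim\Delta\equiv r$, then (d) also gives
\begin{equation}\label{transv}
L_j\cap\Delta(x)=\{0\}\qquad\forall x\in\Sigma_j.
\end{equation}

\medskip\noindent\emph{Step 5 (proof of {\rm(i)} and {\rm(ii)}).}
Choose continuous positive functions $\nu$ and $M$ on $\Omega$ such that, on each $D$, we have $2\nu<\gamma_D$ and $M$ exceeds the norms of the controls in (b) and (c).

Let $x\notin\Sigma$. Either $I(x)$ involves a single type and (b) applies, or it involves several types, $\#I(x)\le r$, and (c) applies. In both cases there is a control $a$ with $|a|<M(x)$ and $h(x,q,a)<-2\nu(x)$ for every active slope $q$. The same $a$ works near $x$. Since $h$ is convex in $a$, a partition of unity gives a smooth $K$ on $\Omega\setminus\Sigma$ such that
\begin{equation}\label{K}
|K(x)|<M(x),\qquad h(x,q,K(x))<-2\nu(x)\quad\text{for every slope $q$ active at $x$}.
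\end{equation}

We now smooth $V$ off $\Sigma$ in the standard way \cite{LSW,CLS}. Let $(\chi_j)$ be a locally finite smooth partition of unity on $\Omega\setminus\Sigma$ with compact supports, and let $V_j$ be mollifications of $V$. Put $\widetilde U:=\sum_j\chi_jV_j$, so that
\[
D\widetilde U=\sum_j\chi_jDV_j+\sum_j(V_j-V)D\chi_j.
\]
For small enough mollification radii, \eqref{K} gives $h(\cdot,D\widetilde U,K)\le-\nu$, the gradient $D\widetilde U$ is bounded on $\C\setminus\Sigma$ for every compact $\C\subset\Omega$, and
\[
|\widetilde U-V|\le\min\{\mu,\ W-V,\ \dist(\cdot,\Sigma)^2\}.
\]
Set $\widetilde U:=V$ on $\Sigma$ and $\widetilde U:=0$ on $\partial\Omega$. Then $\widetilde U$ is continuous and $(1-\eps)U\le\widetilde U\le U$, so $\widetilde U$ is proper and positive definite. It is locally Lipschitz on $\Omega$, because almost every segment misses $\Sigma$.

At a point $x\in\Sigma$, the quadratic bound gives $\partial_P\widetilde U(x)=\partial_PV(x)$. So \eqref{prox} and (b) give the inequality of Definition~\ref{mrf} on $\Sigma$, and $K$ gives it off $\Sigma$. In both cases it holds with $C=M(x)$ and $\gamma=\nu(x)$. Hence $\widetilde U$ is an MRF. Robustness follows from Lemma~\ref{lyap}.

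\medskip\noindent\emph{Step 6 (proof of {\rm(iii)}).}
For $x\in\Sigma$, let $j$ be the least index with $x\in\Sigma_j$. Consider the compact convex set
\[
\mathcal S(x):=\{a:\ |a|\le M(x),\ F(x,a)\in L_j,\ h(x,q_j^0,a)\le-\nu(x)\}.
\]
If it is nonempty, let $K(x)$ be its element of least norm. Otherwise let $K(x)$ be the first of the controls $0,e_1,\dots,e_N$ with $F(x,K(x))\notin L_j$; one exists by \eqref{transv}. This extension is Borel and locally bounded.

If $y$ is absolutely continuous, then for almost every $t$ with $y(t)\in\Sigma_j$ we have
\begin{equation}\label{slide}
\dot y(t)\in L_j,\qquad\tfrac{d}{dt}\widetilde U(y(t))=q_j^0\cdot\dot y(t).
\end{equation}
Thus a closed-loop solution satisfies $K(y)\in\mathcal S(y)$ at almost all the times that it spends in $\Sigma$. Together with (ii), this proves \eqref{decay}.

To prove existence, put $\mathcal A(x):=\{K(x)\}$ off $\Sigma$ and $\mathcal A(x):=\B(0,M(x))$ on $\Sigma$. The multifunction
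\[
\mathbf F(x):=\Big\{\big(F(x,a),\,w+\nu(x)\big):\ a\in\mathcal A(x),\ \lambda(x,a)\le w\le\max_{|a'|\le M(x)}\lambda(x,a')\Big\}
\]
is upper semicontinuous, with nonempty compact convex values. By Step 5, every proximal subgradient of $(x,x^0)\mapsto\widetilde U(x)+x^0$ has a nonpositive product with some element of $\mathbf F(x)$. Under these conditions, the weak decrease theorem \cite[Thm.~4.6.1]{CLSW} gives, from every point, a local solution of $(\dot y,\dot y^0)\in\mathbf F(y)$ along which $\widetilde U(y)+y^0$ does not exceed its initial value. Restarting on finer and finer time grids and using compactness of trajectories, we obtain a solution along which $\widetilde U(y)+y^0$ is nonincreasing.

By \eqref{slide}, for almost every $t$ with $y(t)\in\Sigma$ this solution satisfies $\dot y=F(y,a)$ for some $a\in\mathcal S(y)$. By \eqref{transv}, at most one velocity $F(y,a)$ lies in $L_j$. Hence $\dot y=F(y,K(y))$ almost everywhere.

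Finally, suppose that $\widetilde U$ does not tend to zero along a maximal solution. By \eqref{decay} the solution stays in a compact subset of $\Omega$ and has finite duration. It can then be prolonged, which is a contradiction. The uniform estimates and the cost bound follow from \eqref{decay}.
\end{proof}

\begin{remark}[Sampling]
We do not claim that $K$ itself is sample stabilizing. However, it is enough to change it on an arbitrary open neighbourhood $\mathcal O$ of $\Sigma$. At $x\in\mathcal O$ use the control $a_\alpha$, where $\alpha$ is the type of a cone that attains the minimum at $x$. Elsewhere use $K(x)$. Let $y$ be the trajectory from $x$ with this constant control. For every compact $\C\subset\Omega$ there is $\delta>0$ such that
\[
V(y(t))+\int_0^t(\lambda+\nu)\,ds\le V(x)\qquad\forall x\in\C,\ \forall t\le\delta.
\]
In $\mathcal O$ this follows from (b), since $V$ lies below the chosen cone on $\B(x,\rho_D/3)$. On the compact set $\C\setminus\mathcal O$ it follows from \eqref{K} and the continuity of $K$. Hence, for all sufficiently fine partitions, the sampling trajectories from $x$ reach any prescribed neighbourhood of $\T$ at a cost not exceeding $U(x)$.
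\end{remark}

\section{A quantitative form of Brockett's obstruction}\label{seclower}

\begin{theorem}\label{lower}
Assume {\bf(H2)}, $g_0\equiv0$ and $\T=\{0\}$. Suppose that $\dim\Delta\equiv r$ on a neighbourhood of the origin, with $1\le r<n$. If a feedback regular off $\Sigma$ robustly stabilizes \eqref{affine}, then
\[
\Hm^{n-r}\big(\Sigma\cap\B(0,R)\big)>0\qquad\forall R>0.
\]
\end{theorem}

We use Horn's fixed point theorem \cite{Horn}. Let $S_0\subset S_1\subset S_2\subset\R^n$ be convex, with $S_0$, $S_2$ compact and $S_1$ open in $S_2$, and let $\psi:S_2\to\R^n$ be continuous. Suppose that, for some $j_0\ge1$, $\psi^j(S_1)\subset S_2$ for $1\le j<j_0$ and $\psi^j(S_1)\subset S_0$ for $j_0\le j<2j_0$. Then $\psi$ has a fixed point in $S_0$.

\begin{proof}[Proof of Theorem~\ref{lower}]
Suppose that $\Hm^{n-r}(\Sigma\cap\B(0,2R_*))=0$ for some $R_*>0$. After decreasing $R_*$ and rotating the coordinates, on this ball $\Delta(x)$ is the range of a continuous $n\times r$ matrix $G(x)$ whose first $r$ rows form the identity. In particular, $e_n\notin\Delta(x)$. Write $F(x,K(x))=G(x)w(x)$, where $w$ is continuous off $\Sigma\cup\{0\}$.

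We may assume $\Gamma(R)\ge R$. Choose $R_1$ with $\Gamma(R_1)<R_*$, and then $\varrho$ with $\Gamma(4\varrho)<R_1$. Let $\eps,S$ be as in Definition~\ref{robust} for both $R=R_1$ and $R=4\varrho$. Put
\[
\eta:=\eps/(S+1),\qquad Z:=\{2\varrho\le|x|\le R_*\}.
\]

\medskip\noindent\emph{Step 1 (a continuous displacement).}
We claim that there are $t_0>0$ and a continuous $u:Z\to\R^r$ with the following property. For every $x\in Z$, some chain from $x$ to $x+G(x)u(x)$ lies in $\B(x,\varrho)$, has duration $t\in[t_0,1]$, and has defect at most $\eta t$.

Let $M\ge1$ bound $\|G\|$ and $|w|$ on $\{\varrho\le|x|\le2R_*\}$. Choose $s>0$ such that $3Ms\le\varrho$ and such that, on this set, $M\|G(x)-G(x')\|\le\eta/8$ whenever $|x-x'|\le2Ms$. Define
\[
t_n:=\min\Big\{\frac12,\frac s{2M}\Big\},\qquad t_{j-1}:=t_j\min\Big\{\frac12,\frac\eta{8M^2}\Big\}\quad(1\le j\le n).
\]
Fix $0<\kappa\le Ms$ with $3(n+1)\kappa\le\eta t_0/2$.

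Take a fine triangulation of $\R^n$, and keep the simplices that meet $Z$ together with their faces. Let $\tau$ be one of them, with barycentre $x_\tau$. The projection of $\Sigma\cap\B(0,2R_*)$ onto $\R^n/\Delta(x_\tau)$ is a null set. So there are points $\tilde x_\tau$, arbitrarily close to $x_\tau$, such that the plane
\[
P_\tau(u):=\tilde x_\tau+G(x_\tau)u,\qquad u\in\R^r,
\]
misses $\Sigma\cap\B(0,2R_*)$. We take the mesh and $|\tilde x_\tau-x_\tau|$ so small that
\[
\operatorname{diam}\tau\le\kappa,\qquad|P_\tau(u)-x-G(x)u|\le\kappa\quad\forall x\in\tau,\ |u|\le s.
\]
The map $w\circ P_\tau$ is continuous on $\{|u|\le s\}$. Approximate it there, within $\eta/(8M)$, by a smooth vector field on $\R^r$ bounded by $M$, and let $\Phi^\tau_t$ be the flow of this field. As long as $|\Phi^\tau_t(u)|\le s$, the arc $t\mapsto P_\tau(\Phi^\tau_t(u))$ avoids $\Sigma$ and has defect at most $\eta/4$ per unit time.

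We define $u$ on the $j$-skeleton by induction on $j$. We require that $|u|\le2Mt_j$, and that each point $x$ be joined to $x+G(x)u(x)$ by a chain of some duration $t\in[t_0,2t_j]$ and of defect at most
\begin{equation}\label{defect}
\eta t/2+3(j+1)\kappa.
\end{equation}
At a vertex $\tau$ we put $u:=\Phi^\tau_{t_0}(0)$. If $\tau$ has dimension $j\ge1$, write its points as $x=(1-\theta)x_\tau+\theta z$, with $z\in\partial\tau$, and set
\[
u(x):=\begin{cases}
\Phi^\tau_{2(1-\theta)t_j}\big(u(z)\big)&\text{if }1/2\le\theta\le1,\\[1mm]
\Phi^\tau_{t_j}\big(2\theta\,u(z)\big)&\text{if }0\le\theta\le1/2.
\end{cases}
\]
This is a continuous extension. The flow lines involved stay in the ball of radius $2Mt_{j-1}+Mt_j\le2Mt_j\le s$.

If $\theta\ge1/2$, jump from $x$ to $z$, follow the chain of $z$, jump to $P_\tau(u(z))$, follow the new arc, and jump to $x+G(x)u(x)$. This adds to the defect at most $3\kappa$, plus $\eta/4$ times the added duration. If $\theta<1/2$, jump directly to $P_\tau(2\theta u(z))$ and follow the arc for the time $t_j$. The defect is then at most
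\[
2\kappa+2M^2t_{j-1}+\eta t_j/4\le2\kappa+\eta t_j/2.
\]
So \eqref{defect} holds in both cases. All the arcs lie within $2\kappa+Ms\le\varrho$ of $x$. The claim follows from the choice of $\kappa$.

\medskip\noindent\emph{Step 2 (a fixed point).}
Let $\chi:\R^n\to[0,1]$ be continuous, equal to $0$ on $\B(0,2\varrho)$, and equal to $1$ exactly where $|x|\ge3\varrho$. On $\B(0,R_*)$ define the continuous map
\[
\psi(x):=x+\chi(x)G(x)u(x)+(1-\chi(x))\varrho\,e_n.
\]
Then $|\psi(x)-x|\le\varrho$. If $|x|<3\varrho$, then $\psi(x)-x\notin\Delta(x)$, so $x$ is not a fixed point.

Consider an orbit of $\psi$ that starts in $\B(0,R)$, where $R=R_1$ or $R=4\varrho$. As long as it stays in $\{|x|\ge3\varrho\}$, concatenate the chains of Step 1. If the duration so far is less than $S$, then after one more step the defect is at most $\eta(S+1)=\eps$. By robustness, the duration is still less than $S$ and the new point lies in $\B(0,\Gamma(R))$. Hence the orbit enters $\{|x|<3\varrho\}$ within $S/t_0$ steps, without leaving $\B(0,\Gamma(R))$.

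An orbit that leaves $\{|x|<3\varrho\}$ lands in $\B(0,4\varrho)$. Therefore all orbits from $S_1:=\{|x|<R_1\}$ stay in $S_2:=\B(0,R_*)$, and they lie in $S_0:=\B(0,\Gamma(4\varrho))$ from step $\lceil S/t_0\rceil$ on. By Horn's theorem, $\psi$ has a fixed point in $S_0$. Its orbit enters $\{|x|<3\varrho\}$, so the point belongs to this set. This is a contradiction.
\end{proof}

\section{Comparing different degrees}\label{secdegree}

We return to system \eqref{driftless}, in the setting of Subsection~\ref{degk}.

\begin{theorem}\label{degree}
Assume {\bf(H1)}, and let $f_1,\dots,f_m$ be locally of class $C^{k-1,1}$.
\begin{itemize}
\item[\rm(i)] Suppose that $\dim\Delta^k\ge r\ge2$ on $\Omega$. Let $U$ be a degree-$k$ MRF with multiplier $p_0$ and rate $\gamma$, and let $0<\eps<1$. Then there is a degree-$k$ MRF $\widetilde U$, with multiplier $p_0$ and rate $(1-\eps)\gamma$, that is locally Lipschitz on $\Omega$, is $C^\infty$ outside a polyhedron of dimension $\le n-r$, and satisfies $(1-\eps)U\le\widetilde U\le U$.
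\item[\rm(ii)] Suppose that $\T=\{0\}$ and that $\dim\Delta^k\equiv r$ on a neighbourhood of the origin, with $1\le r<n$. Then every degree-$k$ MRF $U$ that is locally Lipschitz on $\Omega$ satisfies $\Hm^{n-r}(\sing U\cap\B(0,R))>0$ for all $R>0$.
\item[\rm(iii)] Suppose that \eqref{driftless} is globally asymptotically controllable to $\T=\{0\}$ and that $\dim\Delta^k\equiv r_k$ on $\R^n$, with $2\le r_k<n$. Then \eqref{formula} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $g_0:=0$, $g_i:=B_i$, and
\[
\lambda(x,a):=\sum_{i,\pm}\max\{\pm a_i,0\}\,\big[p_0(U(x))\,l_i^\pm(x)+(1-\eps)\gamma(U(x))\big].
\]
Then {\bf(H2)} holds. By \eqref{HJk}, $\min_{i,\pm}h(x,p,\pm e_i)\le-\eps\gamma(U(x))$ for $p\in\partial_PU(x)$. So $U$ is an MRF for \eqref{affine}. Let $\widetilde U$ be given by Theorem~\ref{main}.

If $p\in\partial_P\widetilde U(x)$, then $h(x,p,a)<0$ for some $a$. This number is a nonnegative combination of the numbers $h(x,p,\pm e_i)$, so one of these is negative. Since $\widetilde U\le U$ and $p_0$, $\gamma$ are nondecreasing, $\widetilde U$ satisfies \eqref{HJk} with rate $(1-\eps)\gamma$.

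(ii) Again take $g_0:=0$ and $g_i:=B_i$. Off $\Sigma:=\sing U$, put $K_i:=-DU\cdot B_i$. This feedback is regular off $\Sigma$. By density of proximal subgradients and continuity, \eqref{HJk} holds off $\Sigma$ with $p=DU(x)$. Hence
\[
DU\cdot F(\cdot,K)=-\sum_i(DU\cdot B_i)^2\le-\gamma(U)^2.
\]
The conclusion follows from Lemma~\ref{lyap} and Theorem~\ref{lower}.

(iii) The system has a degree-$1$ CLF \cite{CLSS,R00}; a nondecreasing rate is obtained by composing it with a suitable increasing function. A degree-$1$ CLF is also a degree-$k$ CLF, so (i) and (ii) apply.
\end{proof}

\begin{example}
Consider the chained system in $\R^n$, $n\ge3$, with $\T=\{0\}$:
\[
f_1=\partial_1+x_2\partial_3+\dots+x_{n-1}\partial_n,\qquad f_2=\partial_2.
\]
Here $\Delta^k=\spn\{f_1,\partial_2,\dots,\partial_{k+1}\}$ for $k\le n-1$. For $1\le k\le n-2$, the least dimension of the singular set of a locally Lipschitz degree-$k$ CLF is therefore $n-k-1$. For $k=n-1$, the smooth function $|x|^2$ is a degree-$k$ CLF.
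\end{example}

Finally, a small set of discontinuities is compatible with near optimality.

\begin{corollary}\label{time}
Let $f_1,\dots,f_m$, $m\ge2$, be smooth, pointwise linearly independent and bracket generating on $\R^n$. Suppose that the minimum time function $T$ of \eqref{driftless} to the origin is proper. For every $0<\eps<1$ there is a Borel feedback with values in $\co A$, smooth on $\R^n\setminus\{0\}$ outside a polyhedron of dimension $\le n-m$, with the following property. Carath\'eodory solutions exist from every $x\ne0$, and every maximal one reaches the origin within the time $(1+\eps)T(x)$.
\end{corollary}

\begin{proof}
The function $T$ is continuous by Chow's theorem. By dynamic programming, $\min_{i,\pm}(\pm p\cdot f_i(x))\le-1$ for $x\neq0$ and $p\in\partial_PT(x)$. So $U:=(1+\eps/3)T$ is an MRF for $g_0=0$, $g_i=f_i$ and $\lambda=|a|_1:=\sum_i|a_i|$.

Let $K$ be given by Theorem~\ref{main}(iii). Off $\Sigma$, part (ii) of that theorem shows that $|K|$ is bounded away from zero on compact subsets of $\Omega$. On $\Sigma$, the sets $\mathcal S(x)$ are empty by \eqref{transv}, so $|K|_1=1$ there. Choose $\varphi$ equal to $1$ on $\Sigma$ and smooth off $\Sigma$, with $|K|_1\le\varphi\le(1+\eps/3)|K|_1$. The feedback $K/\varphi$ takes values in $\co A$, and its solutions are reparametrizations of those of $K$. Their duration is at most
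\[
\int\varphi(y)\,dt\le(1+\eps/3)\,U(x)\le(1+\eps)\,T(x).\qedhere
\]
\end{proof}

\end{document}
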